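# Adding or Selecting: On the Real-Valued Instances of Monadic Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Monadic backward induction solves finite-horizon decision problems while leaving three ingredients to its user: a monad that represents uncertainty, a measure that evaluates uncertain outcomes, and an aggregator $\oplus$ that accumulates rewards. Brede and Botta proved the algorithm correct under three compatibility conditions. We ask which ingredients satisfy them.

We assume that values range over an open real interval and that $\oplus$ is continuous and strictly increasing in both arguments. The monad is arbitrary, and the measure need only be non-decreasing. We prove a dichotomy. Either a change of scale turns $v\oplus w$ into a discounted sum $a(v)+b(v)w$, or every compatible measure that preserves constants merely selects one of the outcomes whenever these are close together.

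If the equation $v\oplus w=w$ has at most two solutions for some reward $v$, we determine all compatible measures. They form four families, one of them periodic, and the list fails if three solutions are allowed. If repeating some reward drives all values to a common limit, then a single evaluation that differs from all of its outcomes already forces discounted addition. The dichotomy, and the last result for surjective $\oplus$, also hold under a weaker condition, which asks only that the computed value be determined by the total rewards.

## 1 Introduction

Backward induction (Bellman, 1957) is the standard method for finite-horizon *sequential decision problems* (SDPs). In its usual form, uncertainty is probabilistic, outcomes are averaged and rewards are added. Botta, Jansson and Ionescu (2017) turned these three choices into parameters: a monad $M$, a measure $\mathit{meas}$ and a binary operation $\oplus$.

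Brede and Botta (2021) showed that the resulting algorithm can compute something other than the measured total reward. They gave three conditions under which it is correct. The first two make the measure an Eilenberg–Moore algebra, and the third says that $\oplus$ distributes over it. Their theorem does not say how much freedom the conditions leave. This suggests three questions:

- Which operations $\oplus$ can be combined with a measure that actually averages?
- For a given $\oplus$, what are all the possible measures, over all monads?
- Does the answer change if backward induction need only compute *some* function of the total rewards?

We answer them for values in an open real interval and for continuous $\oplus$ that is strictly increasing in both arguments. Under these assumptions our contributions are the following.

- **A dichotomy (Theorem 1).** Either $\oplus$ is discounted addition in some scale, or all compatible measures that preserve constants are max–min formulas on nearby outcomes. This needs only the weak requirement of the third question.
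- **A complete list (Theorem 2).** Suppose that $v\oplus w=w$ has at most two solutions for some $v$. We determine the largest monad that satisfies the three conditions. It belongs to one of four explicit families. The bound of two solutions is sharp.
- **A global dichotomy (Theorem 3).** Suppose that repeating some reward drives all values to a common limit, and that $\oplus$ is not discounted addition in any scale. Then the three conditions allow only max–min formulas. For surjective $\oplus$, the weak requirement gives the same conclusion.

The closest earlier result is due to Bommier, Kochov and Le Grand (2017). Using Lundberg's (1982, 1985) work on distributivity equations, they derived discounted addition for monotone recursive preferences. Their certainty equivalents are continuous, strictly increasing functions of probability distributions. For such measures, the first alternative of Theorem 1 is essentially theirs.

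Strictness, however, excludes worst cases, quantiles and tail averages, which are among the main reasons for making the measure generic. It also hides the other alternatives. What is new here is the classification without strictness, continuity or probabilities on the side of the measure. Our proofs do not use the earlier results.

Section 2 gives two examples, and Section 3 recalls the framework. Section 4 reduces the questions to statements about real functions. Section 5 states and illustrates the theorems, and Section 6 proves them. We discuss the hypotheses and further related work in Section 7 and conclude in Section 8. The proofs have not been machine-checked.

## 2 Sequential Decision Problems with General Aggregators

At each step of an SDP, a decision maker observes a state and picks a control. The system then moves to one of several possible states and pays a reward. A trajectory with rewards $r_0,\dots,r_{n-1}$ has *total reward*
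$$r_0\oplus(r_1\oplus\cdots(r_{n-1}\oplus \mathit{zero})),$$
where $\mathit{zero}$ is a reference value. The aim is to maximise a measure of the possible total rewards. The operation $\oplus$ need not be associative or commutative. In economics it is known as a time aggregator (Koopmans, 1960).

**Example 1 (Sums in disguise).** Discounted addition is $v\oplus w=v+\beta w$. Multiplication of positive rewards becomes addition after taking logarithms. The aggregator $\sqrt{v^2+\beta w^2}$ on positive values becomes discounted addition after squaring. Each of these admits an averaging measure, namely the expected value in the new scale.

**Example 2 (Diminishing weight of the future).** On $(0,\infty)$, let $v\oplus w=v+\sqrt w$. Backward induction solves deterministic problems with this aggregator. We will see that no monad allows it to be combined with averaging of any kind.

## 3 The Framework

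### 3.1 Specification components

Throughout, the set of values is a non-empty open interval $V\subseteq\mathbb R$. An **aggregator** is a continuous map $\oplus:V\times V\to V$ that is strictly increasing in each argument.

Uncertainty is described by a monad $M$ on sets, with a non-emptiness predicate that the monad operations preserve. A measure is a map $\mathit{meas}:MV\to V$. As in the original framework, it is monotone: if $x\le y$ pointwise, then
$$\mathit{meas}(\mathit{map}\;x\;m)\le \mathit{meas}(\mathit{map}\;y\;m).$$

A problem has finite non-empty sets of states $X_t$ and controls $Y_t(x)$. Its transitions $\mathit{next}_t(x,y)\in MX_{t+1}$ are non-empty, and its rewards $r_t(x,y,x')$ lie in $V$.

### 3.2 Solution components

Backward induction maximises the recursively defined value of a policy sequence. The empty sequence has value $\mathit{zero}$, and
$$\mathit{val}\,(p::ps)\,x=\mathit{meas}\Big(\mathit{map}\;\big(x'\mapsto r_t(x,p\,x,x')\oplus\mathit{val}\;ps\;x'\big)\;\mathit{next}_t(x,p\,x)\Big).$$
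The intended objective $\mathit{val}'$ applies the measure once, to the total rewards of all trajectories. Brede and Botta prove that $\mathit{val}=\mathit{val}'$, and hence that backward induction maximises $\mathit{val}'$, under the following conditions.

**Condition 1.** $\mathit{meas}\circ\mathit{pure}=\mathrm{id}$.

**Condition 2.** $\mathit{meas}\circ\mathit{join}=\mathit{meas}\circ\mathit{map}\;\mathit{meas}$.

**Condition 3.** $\mathit{meas}(\mathit{map}\;(v\oplus{-})\;m)=v\oplus\mathit{meas}\;m$ for all $v$ and all non-empty $m$.

We call a pair $(M,\mathit{meas})$ that satisfies them an **instance** for $\oplus$.

## 4 Admissible and Consistent Operations

### 4.1 From monads to functions

An **operation** is a non-decreasing function $f:V^\Omega\to V$, where $\Omega$ is finite and non-empty. It is **normalised** if $f(w,\dots,w)=w$ for all $w$. Every non-empty $m\in M\Omega$ defines an operation
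$$f_m(x)=\mathit{meas}(\mathit{map}\;x\;m).$$
Backward induction uses the measure only through these operations.

Write $\tau_v(w)=v\oplus w$, and let maps on $V$ act on tuples coordinatewise. An operation is **admissible** if
$$f(\tau_vx)=\tau_vf(x)\qquad\text{for all }v,x.$$
We denote the class of admissible operations by $\mathcal A$.

**Proposition 1.** *The operations of every instance for $\oplus$ are admissible. There is an instance whose operations are exactly the members of $\mathcal A$.*

*Proof.* The first claim is Condition 3. For the second, let $MX$ consist of the maps $F:V^X\to V$ of the form $F(x)=f(x|_\Omega)$, with $\Omega\subseteq X$ finite and $f\in\mathcal A$. Declare all of them non-empty, and put
$$(\mathit{pure}\;i)(x)=x_i,\qquad (\mathit{bind}\;F\;k)(x)=F\big(i\mapsto k(i)(x)\big),\qquad \mathit{meas}\;F=F(\mathrm{id}_V).$$
The class $\mathcal A$ contains the projections and is closed under composition, so $M$ is a submonad of the continuation monad. Conditions 1 and 2 follow by unfolding the definitions. Finally, $\mathit{meas}(\mathit{map}\;x\;F)=F(x)$, which gives monotonicity, Condition 3 and the claim about operations. ∎

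Thus determining $\mathcal A$ answers our second question for all monads at once.

### 4.2 A weaker requirement

A **prefix** of length $\ell\ge0$ is a composite $\tau=\tau_{v_1}\circ\dots\circ\tau_{v_\ell}$. It maps $V$ homeomorphically onto an open subinterval.

Consider $\ell$ deterministic steps with prefix $\tau$, followed by an uncertain step with operation $f$. Let $x_i$ be the total reward from the uncertain step onwards in outcome $i$. Backward induction computes $\tau f(x)$, while the total rewards are $\tau x$.

For instance, in Example 2 let $\tau=\tau_1$, let $x=(1,49)$, and let $f$ be the average. Backward induction computes $6$, but the expected total reward is $5$. The algorithm would therefore prefer this gamble to a sure total of $5.5$.

One might still hope that the computed value is some other function of the total rewards. Accordingly, call $f$ **consistent** if, for all prefixes $\tau,\tilde\tau$ of equal length and all tuples $x,y$,
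$$\tau x=\tilde\tau y\quad\Longrightarrow\quad\tau f(x)=\tilde\tau f(y).$$
Let $\mathcal C$ be the class of consistent operations. Then $\mathcal A\subseteq\mathcal C$. Both classes contain the projections, $\min$ and $\max$, and both are closed under composition.

## 5 The Classification

A **scale** is an increasing homeomorphism from $V$ onto an open interval. To work in a scale is to transport $\oplus$ and all operations along it. We then call the new interval $V$ again. The aggregator is **affine** in a scale if it has the form
$$v\oplus w=a(v)+b(v)\,w.$$
The function $b$ is then positive and continuous.

We need the following classes of operations. Each identity is required whenever its arguments lie in $V^\Omega$.

- $\mathcal T$ consists of the operations with $f(x+c)=f(x)+c$ for all real $c$.
- $\mathcal T_\beta$ consists of the $f\in\mathcal T$ with $f(c+\beta x)=c+\beta f(x)$ for all real $c$. In particular $\mathcal T_1=\mathcal T$.
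- $\mathcal H$ is the intersection of the classes $\mathcal T_\beta$ over all $\beta>0$.
- $\mathcal S$ consists of the $f\in\mathcal T$ such that, for every $x$, some difference $f(x)-x_i$ is an integer.
- $\mathcal L$ consists of the **lattice polynomials** $f(x)=\max_{A\in\mathcal W}\min_{i\in A}x_i$, where $\mathcal W$ is a non-empty family of non-empty subsets of $\Omega$.

**Theorem 1.** *For every aggregator on an open interval, exactly one of the following holds.*

1. *The aggregator is affine in some scale. This scale can be chosen so that $\mathcal C=\mathcal T$ if $b$ is constant, and $\mathcal C=\mathcal H$ otherwise.*
2. *Every value has a neighbourhood $N$ such that every normalised consistent operation agrees on $N^\Omega$ with a lattice polynomial.*

**Theorem 2.** *Let $\oplus$ be an aggregator on an open interval. Suppose that, for some $v$, the equation $v\oplus w=w$ has at most two solutions. Then there is a scale in which one of the following holds.*

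| Family | Aggregator | $\mathcal A$ |
|---|---|---|
| Constant discount | $v\oplus w=a(v)+\beta w$ with $\beta>0$ | $\mathcal T_\beta$ |
| Variable discount | $v\oplus w=a(v)+b(v)w$ with $b$ not constant | $\mathcal H$ |
| Periodic | $V$ is unbounded and $v\oplus(w+1)=(v\oplus w)+1$ whenever $w,w+1\in V$ | $\mathcal S$ |
| Ordinal | no form is asserted | $\mathcal L$ |

Call $\oplus$ **impatient** if there are $v,z\in V$ such that $\tau_v^n(w)\to z$ for every $w\in V$.

**Theorem 3.** *Let $\oplus$ be an impatient aggregator on an open interval that is not affine in any scale. Then $\mathcal A=\mathcal L$. If $\oplus$ also maps $V\times V$ onto $V$, then $\mathcal C=\mathcal L$.*

A lattice polynomial always returns one of its arguments. So for an impatient aggregator, one admissible $f$ and one tuple $x$ with $f(x)\notin\{x_i:i\in\Omega\}$ force $\oplus$ to be affine in some scale on all of $V$.

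### 5.1 Examples and counter-examples

Distinct affine maps agree at no more than one point. Hence, if two distinct prefixes agree at two points, the aggregator is not affine in any scale.

**An ordinal aggregator.** The aggregator of Example 2 is impatient and surjective. The distinct prefixes
$$1.22+\sqrt w\qquad\text{and}\qquad 1+\sqrt{0.01+\sqrt w}$$
agree at $\sqrt w=0.08$ and at $\sqrt w=0.48$. By Theorem 3, $\mathcal A=\mathcal C=\mathcal L$.

**A periodic aggregator.** On $\mathbb R$, let $v\oplus w=v+w+\frac1{10}\sin2\pi w$. The map $\tau_1$ has no fixed point, so Theorem 2 applies. The map $\tau_0$ has several fixed points without being the identity, so $\oplus$ is not affine in any scale. The operation $\min(x_1,x_2+1)$ is admissible and is not a lattice polynomial. The periodic family is therefore needed.

**Three fixed points.** Let $q:\mathbb R\to\mathbb R$ be continuous, with $q(w)=\frac18+\frac w2$ on $[0,\frac12]$, affine on $[\frac12,1]$, and with $q(w+1)=q(w)+1$. On $V=(0,\frac32)$, put
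$$v\oplus w=q(w)+\frac v{20},\qquad f(s,t)=\max\Big(s,\frac{s+t-1}2\Big).$$
Every $\tau_v$ has exactly three fixed points, so $\oplus$ is not affine in any scale.

The operation $f$ is admissible. Indeed, $\tau_v$ preserves both $t\le s+1$ and $t>s+1$. In the first case $f(s,t)=s$. In the second, $s$ and $t-1$ lie in $(0,\frac12)$, where $\tau_v$ is affine.

On an open set, $f$ is strictly increasing in both arguments. No member of $\mathcal S$ or $\mathcal L$ has this property in any scale, because these operations depend locally on a single argument on a dense open set. Hence "two" cannot be replaced by "three" in Theorem 2.

### 5.2 Impact on familiar monads

Suppose that $\oplus$ is impatient and not affine in any scale. There are only four binary lattice polynomials: $\min$, $\max$ and the two projections.

**Lists.** By Conditions 1 and 2, the measure of a non-empty list is a fold of a binary operation. It is therefore the minimum, the maximum, the first element or the last element.

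**Finite distributions.** The operation of a fair coin is symmetric, so it is $\min$ or $\max$. Condition 2 extends this to coins with dyadic bias in $(0,1)$, and monotonicity extends it to every bias in $(0,1)$. By Condition 2 again, the measure is the minimum of the support, or it is the maximum of the support. The probabilities play no role.

## 6 Classification Proofs

The proofs turn on whether there is an interval inside which no operation can interpolate. If there is none, we construct a scale by counting small changes of reward, and we show that prefixes obey a linear differential equation. If there is one, the maximal such intervals either exhaust $V$ or define a period.

Below, $\mathcal K$ stands for either $\mathcal A$ or $\mathcal C$. Reversing the order of $V$ preserves all hypotheses, and we refer to this as *mirroring*. We use Helly's selection theorem and the differentiability of monotone functions almost everywhere.

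### 6.1 Lemmas

**Symmetries.** A **symmetry** of $\mathcal K$ is an increasing homeomorphism $g$ between open subintervals of $V$ with the following property. For all $f\in\mathcal K$ and $x\in(\operatorname{dom}g)^\Omega$,
$$f(x)\in\operatorname{dom}g\qquad\text{and}\qquad f(gx)=gf(x).$$
Inverses and composites of symmetries are symmetries, on their natural domains when these are non-empty. Each $\tau_v$ is a symmetry of $\mathcal A$. If $\tau$ and $\tilde\tau$ are prefixes of equal length, then $\tilde\tau^{-1}\tau$ is a symmetry of both classes.

Fix $o\in V$ and put
$$\sigma_v=\tau_o^{-1}\tau_v.$$
On any compact subset of $V$, this symmetry is defined for $v$ near $o$. Moreover, $\sigma_v(w)$ is jointly continuous and strictly increasing in $v$, and $\sigma_o=\mathrm{id}$. The intermediate value theorem gives an *adjustment property*: if $w_k$ and $\tilde w_k$ have the same limit in $V$, there are $u_k\to o$ with $\sigma_{u_k}(w_k)=\tilde w_k$ for large $k$.

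**Lemma 1.**

(a) *Every consistent operation is continuous.*

(b) *If $s\le r\le t$, there is a symmetry $g$ of $\mathcal C$, defined on $[s,r]$, with $g(r)=t$ and $g(s)\ge s$.*

*Proof.* (a) Let $u<o<v$ be close to $o$. The tuples $y$ with $\sigma_ux\le y\le\sigma_vx$ form a neighbourhood of $x$. On it, $\sigma_uf(x)\le f(y)\le\sigma_vf(x)$. Both bounds tend to $f(x)$ as $u,v\to o$.

(b) Choose $v>o$ such that $\sigma_u$ is defined on $[s,t]$ for all $u\in[o,v]$. The function $\sigma_v-\mathrm{id}$ has a positive minimum there. Apply $\sigma_v$ until one more application would take $r$ beyond $t$. Then finish with a suitable $\sigma_u$. ∎

**Gaps.** An interval $[s,t]\subset V$ with $s<t$ is a **gap** of $\mathcal K$ if no binary $f\in\mathcal K$ satisfies $s<f(s,t)<t$. A symmetry maps the gaps in its domain to gaps.

**Lemma 2.**

(a) *Non-degenerate closed subintervals of gaps are gaps. If $\mathcal K$ has a gap, every value is interior to one.*

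(b) *On a gap, every normalised $f\in\mathcal K$ agrees with a lattice polynomial.*

(c) *If every $[s,t]$ with $s<t$ is a gap, then $\mathcal K=\mathcal L$.*

(d) *If $\mathcal K$ has no gap, the values $f(s,t)$ with $f\in\mathcal K$ include a dense subset of $[s,t]$. In that case, two symmetries that agree at $s$ and $t$ agree on $[s,t]$.*

*Proof.* (a) Let $[s,t]$ be a gap, let $s<r<t$, and suppose that $s<f(s,r)<r$. With $g$ from Lemma 1(b),
$$s<f(s,r)\le f(s,t)\le f(gs,gr)=gf(s,r)<t,$$
a contradiction. Mirroring handles the left endpoint.

By Lemma 1(b) and its mirror image, some symmetry takes an interior point of a gap to any prescribed value. It takes a small gap around the former to a gap around the latter.

(b) Let $[s_0,t_0]$ be the gap. For $A\subseteq\Omega$, let $f_A(s,t)$ be the value of $f$ at the tuple equal to $t$ on $A$ and to $s$ elsewhere. By (a) and normalisation, $f_A(s,t)\in\{s,t\}$ for $s_0\le s<t\le t_0$. By continuity, it is always $s$ or always $t$. Call $A$ *winning* in the second case. Then $\Omega$ is winning and $\emptyset$ is not.

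For $x\in[s_0,t_0]^\Omega$, put $\mu=\max_{A\text{ winning}}\min_{i\in A}x_i$. For winning $A$,
$$f(x)\ge f_A\big(s_0,\min_{i\in A}x_i\big)=\min_{i\in A}x_i,$$
so $f(x)\ge\mu$. The set $B=\{i:x_i>\mu\}$ is not winning, so $f(x)\le f_B(\mu,t_0)=\mu$.

(c) Put $u(w)=f(w,\dots,w)$. If $u(w)>w$, the operation $(s,t)\mapsto u(s)$ shows that $[w,t]$ is not a gap for $t>u(w)$. Mirroring excludes $u(w)<w$. So $f$ is normalised, and (b) applies on every compact interval, with the same winning sets. Conversely, $\mathcal L\subseteq\mathcal K$.

(d) Let $Z$ be the closure of the set of values $f(s,t)$ that lie in $[s,t]$. It contains $s$ and $t$. Suppose that $(p,q)$ is a component of $[s,t]\setminus Z$, and choose $f$ with $p<f(p,q)<q$. Approximate $p$ and $q$ by values $f_1(s,t)$ and $f_2(s,t)$. By continuity, the composite $f(f_1,f_2)$ takes $(s,t)$ into $(p,q)$, a contradiction.

Symmetries that agree at $s$ and $t$ agree at every $f(s,t)$, and hence on $[s,t]$. ∎

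### 6.2 The case without gaps

In Lemmas 3–5 we assume that $\mathcal C$ has no gap, and all symmetries are symmetries of $\mathcal C$. The first step shows that a limit of symmetries cannot collapse only part of an interval.

**Lemma 3.** *Let symmetries $g_k$ converge pointwise on $[s,t]$ to a function $\rho:[s,t]\to V$ with $\rho(s)<\rho(t)$. Then $\rho$ is strictly increasing.*

*Proof.* Using $\min$ and $\max$, we can truncate any binary $f\in\mathcal C$ so that its value lies between its arguments. For such $f$, continuity gives $\rho(f(s,t))=f(\rho s,\rho t)$. By Lemma 2(d), the monotone function $\rho$ has dense range in $[\rho s,\rho t]$. So $\rho$ is continuous.

Suppose that $\rho$ equals $z$ on a maximal interval $[p,q]$ with $p<q$. After mirroring if necessary, $q<t$. Choose $p<m<r<q$, and then choose $v>o$ so close to $o$ that $\sigma_v r<q<\sigma_vq<t$. At the points $p,r,q$, the map $\rho\sigma_v$ takes values $z,z,z_1$, where $z_1>z$.

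By the adjustment property, there are $u_j\to o$ such that $h_j=\sigma_{u_j}g_j$ sends $m$ to $z$. Since $h_j(q)\to z$, we can fix $j$ with
$$h_j(p)<z,\qquad h_j(r)>z,\qquad h_j(q)<z_1.$$
For large $k$, the difference $h_j-g_k\sigma_v$ therefore has signs $-,+,-$ at $p,r,q$. These two symmetries agree at a point on each side of $r$, but not at $r$. This contradicts Lemma 2(d). ∎

**Lemma 4.** *There is a scale in which, for every prefix $\tau$ and every real $c$, the map*
$$\theta^\tau_c(w)=\tau^{-1}\big(\tau(w)+c\big)$$
*is a symmetry whenever its domain is non-empty. In particular, $\mathcal C\subseteq\mathcal T$ in this scale.*

*Proof.* Choose $v_k\downarrow o$ and put $\pi_k=\sigma_{v_k}$. On each compact interval, $\pi_k$ and $\pi_k^{-1}$ are eventually defined and tend uniformly to the identity. Also $\pi_k>\mathrm{id}$.

*Step 1: powers of $\pi_k$ do not collapse intervals.* Let $I=[s,t]$ with $s<t$, and let $K\supseteq I$ be a compact interval in $V$. We claim that there is $\eta>0$ such that, for large $k$,
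$$\text{every image }\pi_k^N(I)\subseteq K\text{ with }N\in\mathbb Z\text{ has length at least }\eta.\tag{1}$$

Otherwise, along a subsequence, maps $g_k=\pi_k^{N_k}$ shrink $I$ to a point $z$. We treat $N_k\ge0$; for $N_k\le0$, exchange left and right.

Choose $z_1>z$ in $V$. For large $k$, the point $t_k=\pi_k^{-N_k}(z_1)$ is defined and lies in $(t,z_1]$. Indeed, induction on $j\le N_k$ gives $\pi_k^{N_k-j}(t)<\pi_k^{-j}(z_1)\le z_1$. Pass to a subsequence with $t_k\to t_*$, and choose $u_k\to o$ with $\sigma_{u_k}(t_*)=t_k$.

Fix $s<p<q<t$. For large $k$, the symmetry $g_k\sigma_{u_k}$ is defined on $[p,t_*]$. It sends $t_*$ to $z_1$, while its values at $p$ and $q$ tend to $z$. A pointwise convergent subsequence contradicts Lemma 3. This proves (1).

*Step 2: counting steps gives a scale.* Fix $w_0<w_1$. Let $j_k(w)$ be the integer $j$ with
$$\pi_k^j(w_0)\le w<\pi_k^{j+1}(w_0).$$
On each compact interval, $j_k$ is eventually defined and non-decreasing, and applying $\pi_k$ raises it by one. Put $\varepsilon_k=1/j_k(w_1)$ and $\varphi_k=\varepsilon_kj_k$. Then $\varepsilon_k\to0$, $\varphi_k(w_0)=0$ and $\varphi_k(w_1)=1$.

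Write $\Delta_k(I)$ for the increment of $\varphi_k$ across $I$. If $\Delta_k(I)=n\varepsilon_k$, the intervals $\pi_k^{i(n+1)}(I)$ are pairwise disjoint and occupy consecutive blocks of $n+1$ indices. By (1), at most $|K|/\eta$ of them lie in $K$. Hence there is a constant $C$, depending only on $I$ and $K$, such that for large $k$
$$\Delta_k(K)\le C\big(\Delta_k(I)+\varepsilon_k\big).\tag{2}$$

Taking $I=[w_0,w_1]$ shows that the $\varphi_k$ are locally bounded. So a subsequence converges pointwise to a non-decreasing $\varphi:V\to\mathbb R$. Taking $I$ arbitrary and $K\supseteq I\cup[w_0,w_1]$ in (2) shows that $\varphi$ is strictly increasing.

Suppose that $\varphi$ has a jump at $z$. Choose $I$ whose $\varphi$-increment is smaller than the jump. Every neighbourhood of $z$ then contains an image $\pi_k^N(I)$ for all large $k$, contrary to (1). Thus $\varphi$ is a scale, and the convergence is locally uniform.

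*Step 3: passing to the limit.* Work in the scale $\varphi$, and choose integers $N_k$ with $N_k\varepsilon_k\to c$. By Step 2, $\pi_k^{N_k}(w)$ is eventually defined and converges to $\tilde w\in V$ if and only if $\tilde w=w+c$.

Suppose that $\tau y=\tau x+c$. The map $\tau^{-1}\pi_k\tau=(\tau_o\tau)^{-1}(\tau_{v_k}\tau)$ is a symmetry. Since $\tau(V)$ is an open interval, the tuples $y_k=(\tau^{-1}\pi_k\tau)^{N_k}x$ are eventually defined, and they tend to $y$. For $f\in\mathcal C$ we have
$$\tau f(y_k)=\pi_k^{N_k}\,\tau f(x).$$
In the limit, $\tau f(y)=\tau f(x)+c$. This says that $\theta_c^\tau$ is a symmetry. ∎

The next lemma obtains smoothness, although none was assumed.

**Lemma 5.** *In the scale of Lemma 4, every prefix $\tau$ is smooth with positive derivative. There is a single real number $\kappa$ such that all the functions $\xi_\tau=1/\tau'$ solve*
$$\xi''=\kappa\,\xi'.\tag{3}$$

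*Proof.* *Step 1: Lipschitz bounds.* The set where $\tau(w+d)-\tau(w)=c$ is the set where $\theta_c^\tau$ agrees with translation by $d$. By Lemma 2(d), it is an interval. A continuous function whose level sets are intervals is monotone. Hence $w\mapsto\tau(w+d)-\tau(w)$ is monotone for every $d$.

Given a compact interval, choose a point of differentiability of $\tau$ on each side of it. For small $d$, all difference quotients in between are bounded by those at the two chosen points. So $\tau$ is locally Lipschitz.

The same argument applies to $\tau^{-1}$, because the level sets of $z\mapsto\tau^{-1}(z+c)-\tau^{-1}(z)$ are the $\tau$-images of the intervals above. Thus $\xi_\tau$ exists almost everywhere and is locally bounded above and away from zero.

*Step 2: a linear equation.* Every binary $f\in\mathcal C$ can be written as $f(s,s+d)=s+h(d)$. Both $h(d)$ and $d-h(d)$ are non-decreasing. By Lemma 2(d), continuity and differentiability almost everywhere, we can choose such functions $h_k$ and positive numbers $d_k\to0$ for which
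$$\lambda_k:=h_k(d_k)/d_k\to\tfrac12\qquad\text{and}\qquad p_k:=h_k'(d_k)\in[0,1]\text{ exists}.$$
These choices do not depend on $\tau$.

Since $\theta_c=\theta^\tau_c$ is a symmetry,
$$\theta_c(s+\lambda_kd_k)=\theta_c(s)+h_k\big(\theta_c(s+d_k)-\theta_c(s)\big).$$
For almost every $s$ with $s,s+d_k\in V$, we may differentiate at $c=0$. This gives
$$\xi_\tau(s+\lambda_kd_k)=(1-p_k)\,\xi_\tau(s)+p_k\,\xi_\tau(s+d_k).\tag{4}$$

*Step 3: the differential equation.* Equation (4) is linear and translation invariant. It therefore holds for every mollification $\zeta$ of $\xi_\tau$, on the subinterval where $\zeta$ is defined. Taylor's formula yields
$$(\lambda_k-p_k)\,d_k\,\zeta'(s)+\tfrac12(\lambda_k^2-p_k)\,d_k^2\,\zeta''(s)=O(d_k^3).\tag{5}$$

If all these mollifications, for all prefixes, are constant, take $\kappa=0$. Otherwise, apply (5) at a point where some $\zeta'$ is non-zero. It shows first that $p_k\to\frac12$, and then that $8(\lambda_k-p_k)/d_k$ has a finite limit $\kappa$. Dividing (5) by $d_k^2$ now gives $\zeta''=\kappa\zeta'$ for every mollification of every $\xi_\tau$.

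So $\xi_\tau$ solves (3) as a distribution, and it agrees almost everywhere with a smooth solution. By Step 1, this solution is positive and $\tau$ is an integral of its reciprocal. ∎

### 6.3 Proof of Theorem 1

If $\mathcal C$ has a gap, the second alternative follows from Lemma 2(a,b). If $\oplus$ is affine in some scale, the arithmetic mean in that scale is admissible, so the second alternative fails. It remains to prove the first alternative when $\mathcal C$ has no gap. We start in the scale of Lemma 4.

**Case 1: every $\xi_\tau$ is constant.** Then $\oplus$ is already affine, and $\mathcal C\subseteq\mathcal T$.

**Case 2: some $\xi_\tau$ is not constant.** Since $\xi_{\mathrm{id}}=1$, the functions $\xi_\tau$ span the two-dimensional solution space $E$ of (3). By the chain rule,
$$\xi_{\tau\tau_v}=(\xi_\tau\circ\tau_v)/\tau_v'.$$
Thus $E$, viewed as a space of vector fields, is preserved by pullback along each $\tau_v$.

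Pass to a scale $U$ with $dU/dw=e^{-\kappa w}$. In this scale, $E$ is the space of affine vector fields. Pulling back the fields $1$ and $U$ shows that $P=1/\tau_v'$ and $Q=\tau_v/\tau_v'$ are affine functions of $U$. Then $\tau_v=Q/P$, so $\tau_v'$ is a constant multiple of $P^{-2}$. As also $\tau_v'=P^{-1}$, the function $P$ is constant. Hence $\oplus$ is affine in the scale $U$.

**The consistent operations.** We claim that $\mathcal C\subseteq\mathcal H$ in Case 2, and also in Case 1 when $b$ is not constant. First we show that, on any compact interval, every affine map close enough to the identity is a composite of affine symmetries.

- In Case 2, the maps $\theta_c^\tau$ are the flows of the affine fields $\xi_\tau$. By the inverse function theorem, products of two independent flows cover a neighbourhood of the identity in the affine group.
- In Case 1, choose $u$ at which $b$ is not locally constant. For $v$ near $u$, the maps $\tau_u^{-1}\tau_v$ and their inverses realise all slopes near $1$. Compose them with translations.

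Now let $A$ be an increasing affine map with $x,Ax\in V^\Omega$. The path $((1-\lambda)\,\mathrm{id}+\lambda A)x$, for $0\le\lambda\le1$, stays in a compact subset of $V^\Omega$. Dividing it into small steps gives $f(Ax)=Af(x)$ for all $f\in\mathcal C$. This proves the claim.

Conversely, $\mathcal H\subseteq\mathcal A\subseteq\mathcal C$ for every affine aggregator. If $b$ is constant, prefixes of equal length have equal slopes, so $\mathcal T\subseteq\mathcal C$. Since $\mathcal H\subseteq\mathcal T$, these inclusions give the stated description of $\mathcal C$ in both cases. ∎

### 6.4 The case with gaps

**Lemma 6.** *Suppose that some, but not all, intervals $[s,t]$ with $s<t$ are gaps of $\mathcal K$. Let $D$ be the set of left endpoints of those that are not gaps. For $s\in D$, put*
$$c(s)=\sup\{t:[s,t]\text{ is a gap}\}.$$
*Then $D$ is open and downward closed in $V$. The map $c:D\to V$ is continuous and strictly increasing, satisfies $c(s)>s$, and has no upper bound in $V$. If a symmetry $g$ of $\mathcal K$ is defined on $[s,c(s)]$, then*
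$$g(s)\in D\qquad\text{and}\qquad c(g(s))=g(c(s)).\tag{6}$$

*Proof.* Lemma 2(a) shows that $D$ is downward closed and that $s<c(s)\in V$. Symmetries have open domains and preserve both gaps and non-gaps, which gives (6). Applying (6) to the maps $\sigma_v$ shows that $D$ is open and that $c$ is continuous and strictly increasing.

Suppose that $c\le z$ for some $z\in V$. Take $s\in D$ and $v>o$ with $\sigma_v$ defined on $[s,z]$. By (6), all iterates $\sigma_v^j(s)$ remain in $D\cap[s,z]$. This is impossible, because $\sigma_v-\mathrm{id}$ has a positive minimum on $[s,z]$. ∎

### 6.5 Proof of Theorem 2

Suppose first that $\oplus$ is affine, in the scale given by Theorem 1. If $b$ is not constant, then $\mathcal H\subseteq\mathcal A\subseteq\mathcal C=\mathcal H$. If $b=\beta$, then $\mathcal A\subseteq\mathcal T$. Every map $w\mapsto a+\beta w$ is then $\tau_v$ followed by a translation, so $\mathcal A=\mathcal T_\beta$.

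Otherwise $\mathcal C$ has a gap, and therefore so has $\mathcal A$. If all intervals are gaps of $\mathcal A$, Lemma 2(c) gives the ordinal family. We may thus assume that Lemma 6 applies to $\mathcal A$.

**Step 1: the period.** Choose $s_0\in D$ and an increasing homeomorphism $\varphi:[s_0,c(s_0)]\to[0,1]$. Extend it by the rule $\varphi(c(s))=\varphi(s)+1$. Every value below $s_0$ lies in $D$, every value above $c(s_0)$ lies in $c(D)$, and $c$ has no fixed point. So the extension is a scale on all of $V$.

In this scale, $D=\{s\in V:s+1\in V\}$ and $c(s)=s+1$. By (6), every symmetry $g$ of $\mathcal A$ satisfies
$$g(w+1)=g(w)+1\qquad\text{whenever }w,w+1\in\operatorname{dom}g.\tag{7}$$
In particular, this holds for each $\tau_v$.

**Step 2: $V$ is unbounded.** Otherwise we may take $V=(0,m+\alpha)$, with an integer $m\ge1$ and $0<\alpha\le1$. Since $\tau_v$ maps $V$ into itself, (7) gives $\tau_v(1)\ge1$ and $\tau_v(\alpha)\le\alpha$ for every $v$. Both inequalities are strict, because the left-hand sides increase strictly as $v$ ranges over an open interval. In particular, $\alpha<1$.

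Using (7) again, $\tau_v-\mathrm{id}$ is positive near $0$, negative at $\alpha$, positive at $1$, and negative just below $1+\alpha$. Every $\tau_v$ thus has at least three fixed points, contrary to the hypothesis.

After mirroring if necessary, $V$ is unbounded above. Then $w\mapsto w+1$ is an admissible operation.

**Step 3: unary operations.** Let $u\in\mathcal A$ be unary. For each integer $j$, the set $\{w:u(w)=w+j\}$ is closed. It is also open, by (7) applied to the maps $\sigma_v$. Hence either $u=\mathrm{id}+j$ for some $j$, or $j<u-\mathrm{id}<j+1$ everywhere for some $j$.

In the second case, $u-j$ is admissible and sends $w$ into $(w,w+1)$. This is impossible, since $[w,t]$ is a gap for $w<t<w+1$. So every unary admissible operation is an integer shift.

**Step 4: $\mathcal A\subseteq\mathcal S$.** Let $y=f(x)$, and suppose that no difference $y-x_i$ is an integer. By (7), symmetries preserve this property. They also preserve integer bounds on the differences between coordinates. Using Lemma 1(b) to move $x$ upwards, we may therefore assume that all $x_i-1$ lie in $V$.

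Write $x_i=z_i+k_i$ with $k_i\in\mathbb Z$ and $y<z_i<y+1$. Apply Step 3 to the operation $w\mapsto f\big((w+k_i-\min_l k_l)_i\big)$. It gives an integer $j$ such that $f((z+k_i)_i)=z+j$ whenever the left-hand side is defined. By monotonicity,
$$\min_iz_i+j\le y\le\max_iz_i+j.$$
The first inequality gives $j<0$ and the second gives $j>-1$, a contradiction.

It follows that the continuous function $a\mapsto f(x+a)-a$ takes values in the discrete set $\bigcup_i(x_i+\mathbb Z)$. It is therefore constant, and $f\in\mathcal S$.

**Step 5: $\mathcal S\subseteq\mathcal A$.** Let $f\in\mathcal S$. It is continuous, being monotone and translation equivariant. For $0\le\lambda\le1$, put $g_\lambda=(1-\lambda)\,\mathrm{id}+\lambda\tau_v$. This is a strictly increasing self-map of $V$ that commutes with the unit shift.

The curves $\lambda\mapsto g_\lambda(x_i)+k$, for $i\in\Omega$ and $k\in\mathbb Z$, form a locally finite family. Any two of them coincide or are disjoint. The continuous curve $\lambda\mapsto f(g_\lambda x)$ must therefore follow one of them. So $f(x)=x_i+k$ implies
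$$f(\tau_vx)=\tau_v(x_i)+k=\tau_vf(x).\qquad∎$$

### 6.6 Proof of Theorem 3

Let $\tau_v^n(w)\to z$ for all $w$. Since $\oplus$ is not affine in any scale, $\mathcal C$ has a gap. By Lemma 2(a), $z$ is interior to a gap $G$ of $\mathcal C$, which is also a gap of $\mathcal A$.

**Admissible operations.** Some power of $\tau_v$ maps any given $[s,t]$ into $G$. This power is a symmetry of $\mathcal A$, so $[s,t]$ is a gap of $\mathcal A$. Lemma 2(c) gives $\mathcal A=\mathcal L$.

**Consistent operations.** Now let $\oplus$ be surjective. Suppose that some interval is not a gap of $\mathcal C$, and take $D$ and $c$ from Lemma 6. An *$\ell$-block* is an interval $\tau[s,c(s)]$, where $s\in D$ and $\tau$ is a prefix of length $\ell$.

No $\ell$-block properly contains another. Indeed, suppose that $\tilde\tau[r,c(r)]\subseteq\tau[s,c(s)]$. By (6), the symmetry $g=\tau^{-1}\tilde\tau$ gives $[g(r),c(g(r))]\subseteq[s,c(s)]$. Since $c$ is strictly increasing, the two intervals are equal.

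The $\ell$-blocks therefore have the form $[s,c_\ell(s)]$, where $c_\ell$ is strictly increasing on the set $D_\ell$ of their left endpoints. This set is an interval, being a continuous image of $V^\ell\times D$. By surjectivity, every value lies in the image of a prefix of length $\ell$. Together with Lemma 6, this shows that $D_\ell$ is downward closed and that $c_\ell$ has no upper bound in $V$.

Put $c_\ell=+\infty$ outside $D_\ell$, and define the operation
$$e_\ell(s,t)=\min\big(c_\ell(s),t\big).$$
We show that it is consistent. Let $\tau s=\tilde\tau\tilde s$ and $\tau t=\tilde\tau\tilde t$, for prefixes of length $m$. There is nothing to prove if $e_\ell$ returns its second argument at both pairs. So we may assume that $c_\ell(s)<t$. Then $B=\tau[s,c_\ell(s)]$ is an $(\ell+m)$-block properly contained in $\tilde\tau[\tilde s,\tilde t]$.

If $\tilde s\notin D_\ell$, some $\ell$-block contains $[\tilde s,\tilde t]$. Its image under $\tilde\tau$ would properly contain $B$, which is impossible. Hence $\tilde s\in D_\ell$. The block $\tilde\tau[\tilde s,c_\ell(\tilde s)]$ has the same left endpoint as $B$, so it equals $B$. It follows that $\tau e_\ell(s,t)=\tilde\tau e_\ell(\tilde s,\tilde t)$, as required.

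For large $\ell$, the block $\tau_v^\ell[s,c(s)]$ lies in the interior of $G$. Write it as $[r,c_\ell(r)]$, and choose $t\in G$ above it. Then $r<e_\ell(r,t)<t$, although $[r,t]$ is a gap. This contradiction shows that all intervals are gaps of $\mathcal C$. Lemma 2(c) gives $\mathcal C=\mathcal L$. ∎

## 7 Discussion

**The largest monad.** Conditions 1 and 2 imply that $m\mapsto f_m$ sends $\mathit{pure}$ to projections and $\mathit{bind}$ to composition. This is the usual correspondence between algebras and morphisms into a continuation monad. On finite non-empty structures, every instance thus maps into the instance of Proposition 1. Under its hypothesis, Theorem 2 identifies this target. In the ordinal family it is the free distributive lattice monad, which describes finite two-player games without chance.

**Related results on decision making.** For ordinary addition and law-invariant measures, Kupper and Schachermayer (2009) and Marthe, Garivier and Vernade (2023) single out exponential utility under regularity assumptions. For expected utility, Epstein (1983) derives affine aggregators. Marinacci, Principi and Stanca (2023) study translation invariance for recursive preferences under ambiguity. Rosas, Hyland and Polani (2026) give general sufficient conditions for Bellman recursion, similar to those of Section 3.

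Quantiles of finite distributions are lattice polynomials, and their recursive use is developed by de Castro and Galvao (2019). It is known that invariance under *all* increasing changes of scale characterises lattice polynomials among continuous functions; see Marichal (2002). Theorem 3 reaches this conclusion from the single one-parameter family supplied by an impatient, non-affine aggregator.

**Related results on ordered groups.** If every $\tau_v$ is a bijection, the symmetries they generate form a group. Narens (1981) and Alper (1987) show that a transitive group of increasing homeomorphisms of the line is affine in some scale if its elements are determined by their values at any two points. Periodic groups appear in McCleary's (1972) work on ordered permutation groups. These results suggested the shape of our list, and the step counting in Lemma 4 follows the classical argument of Hölder. Without bijectivity the symmetries are only partial, and the example with three fixed points shows that this can change the answer.

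**Why an interval of values?** Order $\mathbb Q^3$ lexicographically and put
$$(a,b,c)\oplus(\tilde a,\tilde b,\tilde c)=(a+\tilde a,\;b+\tilde b,\;c+\tilde c+a\tilde b).$$
This operation is strictly increasing in both arguments. The coordinatewise expected value, with rational probabilities, is monotone and satisfies all three conditions.

The maps $\tau_v$ form a non-abelian group whose commutators are central. No group of increasing real affine maps has this property, since a non-trivial commutator is a translation and commutes only with translations. So averaging does not force a real affine representation on arbitrary ordered sets.

**What is not covered.** We do not treat aggregators that are only weakly increasing, such as $\min$ or saturated addition. When every $\tau_v$ has at least three fixed points, Theorem 1 still applies, but we do not list all admissible operations. For non-affine aggregators, our global description of $\mathcal C$ requires the hypotheses of Theorem 3.

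## 8 Conclusion

We have studied how much generality remains in monadic backward induction once its correctness conditions are imposed. For a continuous, strictly increasing aggregator on an open real interval, either the aggregator is a discounted sum in some scale, or normalised measures can only select among nearby outcomes. When some reward has at most two fixed values, we have determined all possible measures over all monads.

For impatient aggregators, this gives a simple test. If two distinct prefixes agree at two values, no monad can supply an averaging measure that satisfies the three conditions.
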